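# A short proof of the risk bound for the feature learning criterion of two-layer linear neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Suzuki (2024) score the first layer $W$ of a two-layer linear network by a criterion $R(W)$, and their main theorem bounds the predictive risk by this score. That theorem is false as printed: it cannot hold for all $W$ simultaneously, and its centering is incorrect. We prove it for every fixed $W$ with the correct centering, and we justify each change by a counterexample. The proof rests on a single comparison between the population and empirical ridge objectives, which we derive from scalar inequalities. It needs no spectral splitting, matrix concentration or benign overfitting bound. We also give short proofs of their other two theorems, under fewer assumptions.

## 1 Introduction

A two-layer linear network whose second layer is fitted by ridge regression is one of the simplest models in which the choice of features matters. Suzuki and Suzuki (2024), cited below as [SS], evaluate the first layer by the ridge training objective plus a degrees-of-freedom penalty. Their Theorem 1 says that this criterion controls the bias and the variance in any dimension. Their Theorems 2 and 3 compare its value at a suitable first layer with the Bayes risk.

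Their proof of Theorem 1 splits the spectrum into a head and a tail and extends the bounds of Tsigler and Bartlett (2020) to several outputs. It then converts each population quantity in those bounds back into an empirical one. This takes one proposition and nine lemmas, in addition to imported random matrix estimates. Since the criterion is itself an empirical ridge objective, we ask:

*Can the risk be compared with the criterion directly, without first computing either of them?*

### 1.1 Contributions

- We prove a corrected Theorem 1 by showing that the population ridge objective is at most $16$ times the empirical one. Three choices of the target in this inequality handle the bias, the variance and the effective dimension. Appendix A contains the whole proof.
- We show that the printed statement is false, so it cannot be proved literally. We fix $W$ before sampling, as the argument in [SS] implicitly does, and we center $R(W)$ at the noise level. We add no restriction on the dimension, the number of outputs, the spectrum or the signals. A uniform version holds over finite families of first layers.
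- We prove Theorems 2 and 3 of [SS] without their spectral, small-noise and independent-coordinate assumptions.

### 1.2 Related work

**Ridge regression with random design.** We know of no proof of the risk bound other than the argument in [SS]. Mourtada and Rosasco (2022) give an elementary bound on the ridge risk in terms of the population ridge objective and effective dimension. It holds in expectation for bounded inputs, whereas we need empirical quantities and exponentially small failure probabilities for the design. Empirical and population effective dimensions are compared for bounded kernels by Rudi et al. (2015) and Mücke (2018). Our expansion of the training error is the classical one behind $C_p$ (Mallows, 1973). Lower bounds by convexity, close in spirit to our proof of Theorem 3, appear in Mourtada and Rosasco (2022) and Ayme and Loureiro (2025).

**Lower tails of sample covariance matrices.** Koltchinskii and Mendelson (2013) and Oliveira (2016) showed that lower bounds on a sample covariance require much less than two-sided concentration. We borrow Gaussian smoothing from Oliveira, who builds on Audibert and Catoni (2011). Zhivotovskiy (2021) gives dimension-free versions. The one-output case of our comparison belongs to this line of work, and we prove it with Cauchy–Schwarz in place of relative entropy. To pass to many outputs, we combine the Paley–Zygmund argument with the Gaussian randomization of Marcinkiewicz and Zygmund (1939). Our contribution is the reduction of the theorem to these classical devices.

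## 2 Problem settings and notations

**Multivariate linear regression.** We observe $X\in\mathbb R^{n\times d}$ and
$$y^{(i)}=X\beta_{*i}+\epsilon^{(i)}\in\mathbb R^n,\qquad i=1,\dots,m.$$
The rows $x_j^\top$ of $X$ are i.i.d. and centered, with covariance $\Sigma\succ0$. The signals are deterministic. The noise is centered and independent of $X$.

**Assumption.** As in [SS], let $\|\xi\|_{\psi_2}=\inf\{K>0:\mathbb Ee^{\xi^2/K^2}\le2\}$. We assume the following throughout.

**Assumption 1.** *For every $v$, $\|x_1^\top v\|_{\psi_2}\le\sigma_x(v^\top\Sigma v)^{1/2}$. Each $\epsilon^{(i)}$ has independent coordinates with $\psi_2$ norm at most $\sigma$.*

The noises of different outputs may be dependent. We distinguish the bound $\sigma^2$ from the realized noise level and its mean,
$$\hat\sigma^2=\frac1{nm}\sum_i\|\epsilon^{(i)}\|^2,\qquad \tilde\sigma^2=\mathbb E\hat\sigma^2 .$$

**Two-layer linear neural network.** For $W\in\mathbb R^{d\times d}$ and $\lambda>0$, the second layer is $\hat\beta_i(W)=Ty^{(i)}$, where
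$$T=WX^\top(XW^\top WX^\top+n\lambda I)^{-1}.$$
The $i$-th prediction at $x$ is $x^\top W^\top\hat\beta_i(W)$. The hat matrix $H=XW^\top T$ satisfies $0\preceq H\preceq I$.

**Notations.** For a vector or matrix $\Theta$, put $\|\Theta\|_M^2=\operatorname{Tr}(\Theta^\top M\Theta)$ and $\|\Theta\|=\|\Theta\|_I$. Let $\hat\Sigma=X^\top X/n$, $S=W\Sigma W^\top$ and $\hat S=W\hat\Sigma W^\top$. The effective dimensions are
$$N(\lambda)=\operatorname{Tr}\big(S(S+\lambda I)^{-1}\big),\qquad \hat N(\lambda)=\operatorname{Tr}\big(\hat S(\hat S+\lambda I)^{-1}\big)=\operatorname{Tr}H .$$
We also write
$$\Theta_*=\frac{(\beta_{*1},\dots,\beta_{*m})}{\sqrt m},\quad E=\frac{(\epsilon^{(1)},\dots,\epsilon^{(m)})}{\sqrt m},\quad \Sigma_\beta=\Theta_*\Theta_*^\top,\quad b=\max_i\|\beta_{*i}\|_\Sigma .$$

If $\|\xi\|_{\psi_2}\le K$, then Jensen's inequality gives $\mathbb E\xi^2\le K^2\log2$, and $e^u\ge1+u^2/2$ for $u\ge0$ gives $\mathbb E\xi^4\le2K^4$. In particular, $\sigma_x\ge1$.

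We quote one textbook fact (Vershynin, 2018, Proposition 2.6.1). For an absolute constant $C_0$ and independent centered variables $\xi_j$,
$$\Big\|\sum_j\xi_j\Big\|_{\psi_2}^2\le C_0\sum_j\|\xi_j\|_{\psi_2}^2. \tag{2.1}$$
Our constants, which are not optimized, are
$$c_3=1/(512\sigma_x^6),\qquad c_2=32/c_3,\qquad c_1=2\max\{C_0,c_2\}.$$

## 3 Main results

### 3.1 Selecting the first-layer parameter $W$

For a hyper-parameter $\sigma'>0$, the criterion of [SS] is
$$R(W)=\frac1m\sum_{i=1}^m\min_{u\in\mathbb R^d}\Big\{\frac1n\|y^{(i)}-XW^\top u\|^2+\lambda\|u\|^2\Big\}+\frac{\sigma'^2}{n}\hat N(\lambda).$$
The bias and the variance are
$$B=\|\Theta_*-W^\top TX\Theta_*\|_\Sigma^2,\qquad V=\|W^\top TE\|_\Sigma^2 .$$
These agree with the definitions in [SS] for invertible $W$, and they make sense for every $W$. The predictive risk $\frac1m\sum_i\|\beta_{*i}-W^\top\hat\beta_i(W)\|_\Sigma^2$ is at most $2(B+V)$.

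**Theorem 1.** *Fix $W$. Let $t,\delta>0$ and $t\sigma^2\le\sigma'^2$. With probability at least*
$$1-2e^{-t/c_1}-3e^{-c_3n}-\frac{(\log2)\sigma^2b^2}{n\delta^2},$$
*the condition*
$$R(W)-\sigma^2\le\sigma'^2/c_2 \tag{3.1}$$
*implies*
$$B+V\le48\max\{R(W)-\hat\sigma^2,\delta\}.$$
*Outside a further event of probability at most $2\sigma^4/(n\delta^2)$, it also implies*
$$B+V\le64\max\{R(W)-\tilde\sigma^2,\delta\}.$$

The hypothesis $t\sigma^2\le K\sigma'^2$ used in [SS] is covered by applying the theorem with $t/K$, which multiplies $c_1$ by $K$. By conditioning, $W$ may also be random and independent of the sample.

To explain the proof, define for $\Theta,U\in\mathbb R^{d\times p}$
$$L_\Theta(U)=\|\Theta-W^\top U\|_\Sigma^2+\lambda\|U\|^2,\qquad \hat L_\Theta(U)=\|\Theta-W^\top U\|_{\hat\Sigma}^2+\lambda\|U\|^2 .$$

**Proposition 1.** *Fix $W$, $\lambda$ and $\Theta$, and suppose $\max\{1,N(\lambda)\}\le c_3n$. With probability at least $1-e^{-c_3n}$,*
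$$L_\Theta(U)\le16\,\hat L_\Theta(U)\quad\text{for all }U.$$

The choice $\Theta=\Theta_*$ bounds the bias, and $\Theta=0$ bounds the variance. The choice $\Theta=W^\top$, at a larger value of $\lambda$, shows that (3.1) fails with high probability when $N(\lambda)>c_3n$.

### 3.2 Evaluation of the minimum of the criterion

Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\Sigma_\beta^{1/2}\Sigma\Sigma_\beta^{1/2}$, and put
$$\Psi(s)=\sum_{k=1}^d\min\{s^2/n,\mu_k\}.$$
The quantity called $U_{\rm NN}$ in [SS] is $\Psi(\sigma')$. Fix any $W_*$ with $W_*^\top W_*=n\lambda\Sigma_\beta/\sigma'^2$. The matrix in their Theorem 2 is one such choice.

**Theorem 2.** *With probability at least $1-2e^{-n/10}$,*
$$R(W_*)-\sigma^2\le6(1+\sigma_x^2)\Psi(\sigma').$$

Although $\hat\sigma^2$ is unobserved, it does not depend on $W$. It therefore cancels when first layers are compared.

**Corollary 1.** *Fix a finite family $\mathcal W$, and let $0<t\le\sigma'^2/\sigma^2$. With probability at least $1-|\mathcal W|(4e^{-t/c_1}+3e^{-c_3n})-2e^{-n/10}$, both statements below hold.*

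1. *Every $W\in\mathcal W$ satisfying (3.1) has $B+V\le32\big(R(W)-\hat\sigma^2+\sigma'^2/n\big)$.*
2. *If $W_*\in\mathcal W$ and $6(1+\sigma_x^2)\Psi(\sigma')\le\sigma'^2/c_2$, then every minimizer of $R$ on $\mathcal W$ has $B+V\le80(1+\sigma_x^2)\Psi(\sigma')+64\sigma'^2/n$.*

### 3.3 Bayes risk optimality

As in [SS], suppose here that $\Sigma_\beta\succ0$ and that every noise coordinate has variance $\tilde\sigma^2>0$. Given $X$, let $R_{\rm opt}(X,\tilde\sigma)$ be the infimum of $\mathbb E\|\hat\beta-\beta\|_\Sigma^2$ over all estimators, when $\beta\sim\mathcal N(0,\Sigma_\beta)$ and $y\mid\beta\sim\mathcal N(X\beta,\tilde\sigma^2I)$.

**Theorem 3.** *With probability at least $1-(2/e)^n$ over $X$,*
$$\inf_W\frac1m\sum_{i=1}^m\mathbb E_\epsilon\|\beta_{*i}-W^\top\hat\beta_i(W)\|_\Sigma^2\ \ge\ R_{\rm opt}(X,\tilde\sigma)\ \ge\ \frac{\Psi(\tilde\sigma)}{1+\sigma_x^2}.$$

Since [SS] takes $\sigma_x=O(1)$, this contains their Theorem 3. Their Assumptions 2 and 3 and their independence condition on the input coordinates are not needed.

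## 4 Comparison with the printed statement

Theorem 1 of [SS] makes the following claim, for some constants $c_1',c_2',c_3',C$ depending only on $\sigma_x$. If $1<t<\min\{n/c_1',n/(4c_1'^2)\}$ and $t\sigma^2\lesssim\sigma'^2$, then with probability at least
$$1-24e^{-t/c_1'}-8e^{-c_3'n}-\frac{(\log2)(1+\sigma_x^2)\sigma^2b^2}{n\delta^2}, \tag{4.1}$$
all $W$ satisfy
$$R(W)-\sigma^2\le\frac{\sigma'^2}{\max\{8c_1'^2,c_2'\}}\quad\Longrightarrow\quad B+V\le C\max\{R(W)-\sigma^2,\delta\}. \tag{4.2}$$

In the examples below, inputs and noises are standard Gaussian. Thus $\sigma_x^2=\sigma^2=8/3$ and $\tilde\sigma^2=1$. Given any proposed constants, fix $t>1$ with $24e^{-t/c_1'}\le0.1$, fix an admissible $\sigma'$, and let $n\to\infty$. In each example, (4.1) is at least $0.9-o(1)$.

### 4.1 When $W$ depends on the sample

The argument in [SS] applies concentration inequalities to one $W$ at a time and has no step that makes them uniform. No such step is possible, because $R$ sees $W$ only through $WX^\top$.

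**Example 1.** *Let $d>n$, let $m$ be arbitrary, and take $\beta_{*i}=e_1$ and $\delta=1$. With probability tending to one, there are invertible matrices that share one value of $R$, satisfy the premise of (4.2), and have arbitrarily large $B+V$. The same holds with $\tilde\sigma^2$ or $\hat\sigma^2$ in place of $\sigma^2$.*

### 4.2 When $\sigma^2$ exceeds the noise variance

The argument in [SS] compares the noise energy with $\sigma^2$ up to a constant factor and then subtracts $\sigma^2$. The gap between them can hide a constant bias.

**Example 2.** *Let $m=1$, $\beta_{*1}=e_1$ and $\delta=n^{-1/4}$. There are deterministic invertible matrices $W_n$ for which (4.2) fails with probability tending to one.*

### 4.3 When the signal is small

One may instead read $\sigma^2$ as the variance, as the experiments in [SS] do. Then (4.1) omits the fluctuation of $\hat\sigma^2$, which the last part of Theorem 1 accounts for.

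**Example 3.** *Let $m=1$ and $\beta_{*1}=0$. There are deterministic invertible $W_n$ and numbers $\delta_n>0$ for which (4.2), with $\tilde\sigma^2$ in place of $\sigma^2$, fails with probability at least $1/2-o(1)$.*

## 5 Conclusion and future work

For a fixed first layer, the criterion bounds the risk because the empirical ridge objective dominates the population one up to a constant. This also justifies selection from a finite family. It does not justify unrestricted minimization of $R$ when $d>n$, since the risk can then be unbounded on a level set of $R$. It remains to determine which infinite families, or which additional penalties on $W$, allow a uniform guarantee.

## A Proof of Theorem 1

*Proof.* We may assume $t>c_2$ and $c_3n\ge1$, since otherwise the stated probability is negative.

The normal equation $(\hat S+\lambda I)Ty=WX^\top y/n$ gives, for every $y\in\mathbb R^n$,
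$$\tfrac1n\|XW^\top Ty\|^2+\lambda\|Ty\|^2=\tfrac1n\|y\|_H^2,\qquad \tfrac1n\|y-XW^\top Ty\|^2+\lambda\|Ty\|^2=\tfrac1n\|y\|_{I-H}^2 .$$
Accordingly, put
$$A=\hat L_{\Theta_*}(TX\Theta_*)=\tfrac1n\|X\Theta_*\|_{I-H}^2,\qquad Q=\hat L_0(TE)=\tfrac1n\|E\|_H^2,$$
and $G=\frac1n\operatorname{Tr}\big(E^\top(I-H)X\Theta_*\big)$. The first term of $R(W)$ is $\frac1n\|X\Theta_*+E\|_{I-H}^2$. Expanding it yields
$$R(W)-\hat\sigma^2=A+2G-Q+\frac{\sigma'^2}{n}\hat N(\lambda). \tag{A.1}$$

**The design.** We claim that, with probability at least $1-2e^{-c_3n}$,
$$\text{(3.1)}\quad\Longrightarrow\quad B+V\le16(A+Q). \tag{A.2}$$
If $N(\lambda)\le c_3n$, Proposition 1 with $\Theta=\Theta_*$ and with $\Theta=0$ gives
$$B\le L_{\Theta_*}(TX\Theta_*)\le16A,\qquad V\le L_0(TE)\le16Q .$$

Otherwise, by continuity, there is a deterministic $\lambda'>\lambda$ with $N(\lambda')=c_3n$. At this parameter, the minimum of $L_{W^\top}(U)=\|I-U\|_S^2+\lambda'\|U\|^2$ is $\lambda'N(\lambda')$, attained at $U=(S+\lambda'I)^{-1}S$. Likewise, the minimum of $\hat L_{W^\top}$ is $\lambda'\hat N(\lambda')$. Proposition 1 therefore gives
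$$\hat N(\lambda)\ge\hat N(\lambda')\ge c_3n/16 .$$
On this event (3.1) is false, because it would imply
$$\hat N(\lambda)/n\le R(W)/\sigma'^2\le1/c_2+1/t<c_3/16 .$$
This proves (A.2).

**The noise.** Apply Lemma 1(b) below with $P_i=H$ and $s=t/c_1$. With probability at least $1-2e^{-t/c_1}$, it gives $2Q\le\sigma'^2\hat N(\lambda)/n$. Then (A.1) yields
$$A+Q\le R(W)-\hat\sigma^2+2|G|. \tag{A.3}$$
By convexity of the square and $0\preceq I-H\preceq I$,
$$\mathbb EG^2\le\frac1{mn^2}\sum_i\mathbb E\big(\epsilon^{(i)\top}(I-H)X\beta_{*i}\big)^2\le\frac{(\log2)\sigma^2b^2}{n}.$$
Hence $|G|\le\delta$ except with probability at most $(\log2)\sigma^2b^2/(n\delta^2)$. Together with (A.2) and (A.3), this shows that (3.1) implies
$$B+V\le16\big(R(W)-\hat\sigma^2+2\delta\big),$$
which gives the first assertion.

Finally, $\operatorname{Var}(\hat\sigma^2)\le\max_i\operatorname{Var}(\|\epsilon^{(i)}\|^2/n)\le2\sigma^4/n$. Thus $\hat\sigma^2\ge\tilde\sigma^2-\delta$ except with probability at most $2\sigma^4/(n\delta^2)$. This gives the second assertion. $\square$

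It remains to prove two elementary lemmas and Proposition 1.

**Lemma 1.**

(a) *For fixed $\Theta$, we have $\|\Theta\|_{\hat\Sigma}^2\le\sigma_x^2\|\Theta\|_\Sigma^2$ with probability at least $1-(2/e)^n$.*

(b) *If $P_1,\dots,P_m\succeq0$ depend only on $X$, then $\sum_i\|\epsilon^{(i)}\|_{P_i}^2\le C_0\sigma^2s\sum_i\operatorname{Tr}P_i$ with probability at least $1-2e^{-s}$.*

*Proof.* If $Y$ is a fixed convex combination of variables $Y_k$ with $\mathbb Ee^{Y_k}\le M$, then the Jensen and Markov inequalities give
$$\mathbb P(Y>s)\le Me^{-s}. \tag{A.4}$$
For (a), take $Y_k=\|X\theta_k\|^2/(\sigma_x^2\|\theta_k\|_\Sigma^2)$ over the nonzero columns $\theta_k$ of $\Theta$. Use weights proportional to $\|\theta_k\|_\Sigma^2$, with $M=2^n$ and $s=n$.

For (b), condition on $X$. Take the variables $(w^\top\epsilon^{(i)})^2/(C_0\sigma^2)$, where $w$ runs over an orthonormal eigenbasis of each $P_i$. Use weights proportional to the eigenvalues. By (2.1), we may take $M=2$. In both parts the claim is trivial if all weights vanish. $\square$

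**Lemma 2.** *Let $g$ be a Gaussian vector with any mean, let $q,\hat q$ be positive semidefinite quadratic forms, and let $K>0$. If $\mathbb P\big(q(g)>K\hat q(g)\big)\le1/12$, then $\mathbb Eq(g)\le2K\,\mathbb E\hat q(g)$.*

*Proof.* Every real Gaussian $\xi$, centered or not, satisfies $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Since $q(g)$ is a sum of squares of Gaussians, the triangle inequality in $L^2$ gives $\|q(g)\|_{L^2}\le\sqrt3\,\mathbb Eq(g)$. By Cauchy–Schwarz, the exceptional event contributes at most $\sqrt{3/12}\,\mathbb Eq(g)$ to $\mathbb Eq(g)$. Thus $\mathbb Eq(g)\le K\,\mathbb E\hat q(g)+\frac12\mathbb Eq(g)$. $\square$

*Proof of Proposition 1.* Put $\rho=n/(32\sigma_x^4)=16\sigma_x^2c_3n$.

**One column.** Let $\Theta=\theta\in\mathbb R^d$, and consider the linear space
$$\mathcal V=\{(a\theta-W^\top u,\ u):a\in\mathbb R,\ u\in\mathbb R^d\}.$$
For $z=(v,u)\in\mathcal V$, put
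$$q(z)=\|v\|_\Sigma^2,\qquad \hat q(z)=\|v\|_{\hat\Sigma}^2,\qquad |z|^2=q(z)+\lambda\|u\|^2 .$$
Let $g$ be a standard Gaussian vector in the Euclidean space $(\mathcal V,|\cdot|)$, independent of $X$.

If $u_k$ are the columns of $(S+\lambda I)^{-1/2}$, then the vectors $(-W^\top u_k,u_k)$ are orthonormal, and their $q$-values sum to $N(\lambda)$. At most one further unit vector completes them to an orthonormal basis. Hence $\mathbb E_gq(g)\le N(\lambda)+1\le2c_3n$. Apply Lemma 1(a) to the matrix formed by the $v$-parts of this basis. Except with probability at most $(2/e)^n\le e^{-\rho}$,
$$\mathbb E_g\hat q(g)\le2\sigma_x^2c_3n=\rho/8. \tag{A.5}$$

Let $F=\{z:q(z)>2\hat q(z)\}$. Fix $z=(v,u)$ with $v\ne0$, and put $\xi=x_1^\top v/\|v\|_\Sigma$. For $s>0$,
$$\mathbb Ee^{-s\xi^2}\le1-s+\tfrac{s^2}2\mathbb E\xi^4\le e^{-s+s^2\sigma_x^4}.$$
Markov's inequality with $s=1/(4\sigma_x^4)$ gives
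$$\mathbb P_X(z\in F)\le e^{n(-s/2+s^2\sigma_x^4)}=e^{-2\rho}.$$
Points with $v=0$ never belong to $F$. By Fubini and Markov, except with probability at most $144e^{-\rho}$ over $X$,
$$\mathbb P_g(g\in F)\le e^{-\rho}/144. \tag{A.6}$$

Now fix $X$ satisfying (A.5) and (A.6), and take any $z$ with $|z|^2=\rho$. The density of $z+g$ relative to the law of $g$ is $e^{\langle z,\cdot\rangle-\rho/2}$, whose second moment is $e^\rho$. Cauchy–Schwarz therefore gives $\mathbb P_g(z+g\in F)\le1/12$. By Lemma 2,
$$q(z)\le\mathbb E_gq(z+g)\le4\,\mathbb E_g\hat q(z+g)=4\hat q(z)+4\,\mathbb E_g\hat q(g)\le4\hat q(z)+\tfrac12|z|^2 .$$
Adding $\lambda\|u\|^2$ and rearranging gives $|z|^2\le8(\hat q(z)+\lambda\|u\|^2)$. By homogeneity, this holds on all of $\mathcal V$. Taking $a=1$, we obtain
$$\mathbb P_X\big(L_\theta(u)\le8\hat L_\theta(u)\text{ for all }u\big)\ge1-145e^{-\rho}. \tag{A.7}$$

**Several columns.** Let $h\sim\mathcal N(0,I_p)$ be independent of $X$, and apply (A.7) to $\theta=\Theta h$. By Fubini and Markov, except with probability at most $12\cdot145e^{-\rho}$ over $X$,
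$$\mathbb P_h\big(L_{\Theta h}(u)>8\hat L_{\Theta h}(u)\text{ for some }u\big)\le1/12 .$$
Fix such an $X$ and any $U$. Both $L_{\Theta h}(Uh)$ and $\hat L_{\Theta h}(Uh)$ are positive semidefinite quadratic forms in $h$, with means $L_\Theta(U)$ and $\hat L_\Theta(U)$. Lemma 2 gives $L_\Theta(U)\le16\hat L_\Theta(U)$.

Since $\rho\ge16c_3n$ and $c_3n\ge1$, the failure probability is at most $1740e^{-\rho}\le e^{-c_3n}$. $\square$

## B Proof of Theorem 2

We start with two observations that also serve for Theorem 3. Fix $s>0$. Choose an orthogonal $O$ with $O^\top\Sigma_\beta^{1/2}\Sigma\Sigma_\beta^{1/2}O=\operatorname{diag}(\mu_k)$. The columns $v_k$ of $\Sigma_\beta^{1/2}O$ satisfy $\|v_k\|_\Sigma^2=\mu_k$. Put
$$Z=X\Sigma_\beta^{1/2}O/s,\quad J=(I+Z^\top Z)^{-1},\quad a_k=\min\{s^2/n,\mu_k\},\quad r_k=\|v_k\|_{\hat\Sigma}^2/\mu_k,$$
with $0/0=0$. Cauchy–Schwarz gives $J_{kk}(J^{-1})_{kk}\ge1$, that is,
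$$J_{kk}\ge(1+n\mu_kr_k/s^2)^{-1}. \tag{B.1}$$
Lemma 1(a), applied to the columns $\sqrt{a_k/\mu_k}\,v_k$, shows that with probability at least $1-(2/e)^n$,
$$\sum_ka_k(1+r_k)\le(1+\sigma_x^2)\Psi(s). \tag{B.2}$$

*Proof of Theorem 2.* Take $s=\sigma'$ and $W=W_*$. Then $I-H=(I+ZZ^\top)^{-1}$ and $X\Sigma_\beta X^\top=\sigma'^2ZZ^\top$. By (B.1) and (B.2),
$$A=\frac{\sigma'^2}n\hat N(\lambda)=\frac{\sigma'^2}n\sum_k(1-J_{kk})\le\sum_k\min\Big\{\frac{\sigma'^2}n,\mu_kr_k\Big\}\le(1+\sigma_x^2)\Psi(\sigma'). \tag{B.3}$$
Apply (A.4) to the average of $\|\epsilon^{(i)}\|^2/\sigma^2$, with $M=2^n$. It gives $\hat\sigma^2\le\frac45\sigma^2$ except with probability at most $2^ne^{-4n/5}\le e^{-n/10}$. On this event,
$$R(W_*)\le(\sqrt A+\hat\sigma)^2+A\le6A+\tfrac54\hat\sigma^2\le6A+\sigma^2 .$$
Combining this with (B.3) proves the theorem. $\square$

## C Proof of Theorem 3

*Proof.* For each $W$, the network applies the linear estimator $M=W^\top T$ to every output. Its average risk is
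$$\|(I-MX)\Sigma_\beta^{1/2}\|_\Sigma^2+\tilde\sigma^2\|M\|_\Sigma^2 .$$
This is also the risk of $y\mapsto My$ in the Gaussian model, so the first inequality holds.

In that model the posterior mean is optimal, and the posterior covariance is $(\Sigma_\beta^{-1}+X^\top X/\tilde\sigma^2)^{-1}$. With $s=\tilde\sigma$ in Appendix B,
$$R_{\rm opt}(X,\tilde\sigma)=\sum_k\mu_kJ_{kk}\ge\sum_k\frac{a_k}{1+r_k}\ge\frac{(\sum_ka_k)^2}{\sum_ka_k(1+r_k)}\ge\frac{\Psi(\tilde\sigma)}{1+\sigma_x^2}.$$
The three inequalities follow from (B.1), Cauchy–Schwarz and (B.2), respectively. $\square$

## D Proof of Corollary 1

*Proof.* We may again assume $t>c_2$ and $c_3n\ge1$. Fix $W\in\mathcal W$ and put $w_i=(I-H)X\beta_{*i}$. Apply Lemma 1(b) with $P_i=w_iw_i^\top$ and $s=t/c_1$. With probability at least $1-2e^{-t/c_1}$,
$$G^2\le\frac1{mn^2}\sum_i(w_i^\top\epsilon^{(i)})^2\le\frac{\sigma'^2}{2mn^2}\sum_i\|w_i\|^2\le\frac{\sigma'^2A}{2n}.$$
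Hence $2|G|\le A/2+\sigma'^2/n$, and (A.3) gives
$$A/2+Q\le R(W)-\hat\sigma^2+\sigma'^2/n .$$
The first statement follows from (A.2) and a union bound over $\mathcal W$.

For the second statement, intersect with the events in the proof of Theorem 2. A minimizer $\hat W$ then satisfies (3.1). Applying (A.1) and (B.3) at $W_*$ gives
$$R(\hat W)-\hat\sigma^2\le R(W_*)-\hat\sigma^2\le\tfrac52(1+\sigma_x^2)\Psi(\sigma')+\sigma'^2/n .$$
Substituting this into the first statement completes the proof. $\square$

## E Examples

### E.1 Proof of Example 1

*Proof.* The matrix $W_0=\sqrt{n\lambda}\,e_1e_1^\top/\sigma'$ has $\hat N(\lambda)\le1$. Choosing $u=\sigma'e_1/\sqrt{n\lambda}$ in the definition of $R$ gives $R(W_0)\le\hat\sigma^2+2\sigma'^2/n$. By continuity, some invertible $W$ has $R(W)\le\hat\sigma^2+3\sigma'^2/n$. Since $\hat\sigma^2\to1$ in probability, this $W$ satisfies the premise under all three centerings with probability tending to one.

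Almost surely, $X^\top$ is injective and $y^{(1)}\ne0$, so $w=\hat\beta_1(W)\ne0$. Choose $0\ne v\in\ker X$, and put $W(s)=W+swv^\top$. Then $W(s)X^\top=WX^\top$, so neither $R$ nor the second layer depends on $s$. However, the first fitted coefficient vector is
$$W(s)^\top w=W^\top w+s\|w\|^2v .$$
Thus the predictive risk, and with it $B+V$, tends to infinity with $s$. Finally, $\det W(s)$ is affine in $s$ and nonzero at $0$, so it vanishes at most once. $\square$

### E.2 Proof of Example 2

*Proof.* At $W=0$, we have $B=1$ and $R(0)=\|y^{(1)}\|^2/n\to2<8/3$ in probability. Hence $R(0)<\sigma^2$ and $B>C\delta$ with probability tending to one. These inequalities are strict, and $R$ and $B$ are continuous in $W$. For a small enough deterministic $\eta_n>0$, replacing $0$ by $W_n=\eta_nI$ loses at most $1/n$ in probability. $\square$

### E.3 Proof of Example 3

*Proof.* At $W=e_1e_1^\top$, the choice $u=0$ gives $R(W)\le\hat\sigma^2+\sigma'^2/n$. By the central limit theorem, $R(W)<1=\tilde\sigma^2$ with probability at least $1/2-o(1)$.

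Also $V>0$ almost surely, so there is a deterministic $\delta_n>0$ with $\mathbb P(V\le C\delta_n)\le1/n$. Since $b=0$, this choice does not affect (4.1). As in Example 2, we may replace $W$ by the invertible matrix $W_n=W+\eta_nI$. $\square$
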